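\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\transitions}{\mathcal{T}}
\newcommand{\region}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\cir}{circ}

\title{Beyond Distinguishing Actions:\\ All Optimality-Preserving Rewards on a Transition Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
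\maketitle

\begin{abstract}
Suppose we know which transitions of a Markov decision process are impossible, but nothing else about its dynamics. Which terms can we add to any reward function without changing the optimal policies? Jenner, van Hoof and Gleave showed that potential shaping is the only choice if the graph of allowed transitions has \emph{distinguishing actions}, and asked how far this assumption can be weakened. We settle the question for all transition graphs, finite or infinite: a shaping term preserves optimality if and only if it is a gradient on an explicit part of the graph, which we call the controlled region. We deduce this from a quantitative theorem. The worst-case regret caused by any shaping term agrees with a supremum of differences of line integrals up to a factor $O(1/(1-\gamma))$. This factor does not depend on the graph, and its order is optimal. Finally, for graphs with uniform numbers of actions and successors, we find the exact number of environments needed to force potential shaping.
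\end{abstract}

\section{Introduction}

Shaping terms are added to reward functions to make learning easier, and they should not change which behavior is optimal. They usually have to be chosen before the transition dynamics are known. \citet{ng1999} showed that \emph{potential shaping} is safe under all dynamics, and that no other additive term has this property.

In most applications we do know something about the dynamics, and one might hope that this makes more shaping terms available. \citet{jenner2022} model such knowledge by a \emph{transition graph}, which lists the transitions that have not been ruled out, and they interpret potential shaping as a discounted gradient on this graph. Their main theorem says that gradients remain the only safe shaping terms if the graph has \emph{distinguishing actions}, meaning that any two different successors of a state can be reached using different actions. They leave it open to weaken this assumption, or to show that it cannot be weakened.

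The assumption fails as soon as there is one state where the agent has no choice but the outcome is uncertain, such as a roll of dice or the move of an opponent. These \emph{chance states} are the real difficulty. There are no two actions to compare at such a state, so its rewards matter only through decisions made elsewhere. Moreover, the dynamics must treat every visit to the state alike, so two given trajectories usually cannot both be realized in one deterministic environment.

The paper has two main parts. Section~\ref{sec:main} determines the optimality-preserving reward functions on every transition graph (Theorem~\ref{thm:main}). This gives a necessary and sufficient condition for all of them to be gradients (Corollary~\ref{cor:iff}). The result rests on a two-sided estimate for the regret that an arbitrary shaping term can cause (Theorem~\ref{thm:regret}). Section~\ref{sec:tests} then shows that the same conclusions follow from far smaller sets of dynamics. For instance, the theorem of Ng et al.\ requires exactly $|\states|+\lceil(|\states|-1)/(|\actions|-1)\rceil$ environments. Proofs are collected in Appendix~\ref{sec:proofs}.

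\section{Related work}

\paragraph{Potential shaping}
The closest work is that of \citet{jenner2022}. Transition graphs, the discounted gradient and line integral, and the notion of an optimality-preserving reward function are all taken from there. To our knowledge, their theorem is the strongest previous result for dynamics that are known only through a graph. For one \emph{fixed} transition function, the invariances of rewards are well understood \citep{cao2021,skalse2023}. In particular, two rewards order policies in the same way exactly when they differ by potential shaping, positive scaling, and a redistribution over next states that preserves expected rewards \citep{skalse2024}. That paper also studies controllable states for fixed dynamics, which suggested our term ``controlled region''.

\paragraph{Identifiability and regret}
\citet{cao2021} and \citet{rolland2022} give conditions under which several given environments identify a reward $r(s,a)$. Section~\ref{sec:tests} instead counts the environments needed for rewards that depend on the next state. \citet{batra2026} studies the dual problem of recovering dynamics from optimal actions. States with one action are the exceptional case there too. Batra gives a linear-algebraic test for whether rewarding such a state affects decisions under a given kernel, and shows that it does for almost every strictly positive kernel if the agent has a choice somewhere. Our criterion is combinatorial and allows arbitrary constraints on the support. Distances between rewards also yield regret bounds: EPIC gives an upper bound \citep{gleave2021}, and the STARC metrics, which depend on the dynamics, give bounds in both directions \citep{starc2024}. Our two-sided bound concerns the worst case over all dynamics on a graph.

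\paragraph{Graph-based analysis of MDPs}
The never-worse relation compares the reachability values of states under all probabilities with a given support \citep{leroux2018}. For Markov chains, \citet{engelen2023} characterize states that always have equal value through a vertex that both reach almost surely. Our merge time plays a similar role, but discounting requires the vertex to be reached at a fixed time. We also use three standard ideas: coupling of Markov chains, rerouting of paths as in Menger's theorem, and the sufficiency of stationary policies \citep{puterman1994}.

\section{Preliminaries}

\subsection{Transition graphs}

A \emph{transition graph} $(\states,\actions,\transitions,\gamma)$ consists of arbitrary sets of states and actions, a set $\transitions\subseteq\states\times\actions\times\states$ of allowed transitions, and a discount factor. We assume that $0<\gamma<1$ and that some transition leaves each state. An action $a$ is \emph{available} at $s$ if $(s,a,s')\in\transitions$ for some $s'$. Such states $s'$ are the \emph{successors} of $(s,a)$.

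\emph{Compatible dynamics} $P$ assign to each state $s$ and available action $a$ a distribution on the successors of $(s,a)$, not necessarily of full support. A \emph{policy} assigns to each state a distribution on the available actions. All distributions are discrete, so no questions of measurability arise.

A \emph{reward function} is a bounded map $F:\transitions\to\R$. Trajectories use allowed transitions only, and $\tau_t$ denotes the state of the trajectory $\tau$ at time $t$. If $\tau$ consists of the transitions $e_0,e_1,\dots$, its \emph{line integral} is $\int_\tau F:=\sum_t\gamma^tF(e_t)$. We write $V^\pi_{P,F}(s)$ for the expectation of this integral when $\pi$ is run from $s$ under $P$. Given $P$ and an initial distribution $\mu$, a policy is \emph{optimal} for $F$ if it maximizes $J_F(\pi):=\sum_s\mu(s)V^\pi_{P,F}(s)$. The norm $\norm{\cdot}$ is always the supremum norm.

\subsection{Potential shaping and regret}

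The \emph{gradient} of a bounded potential $\Phi:\states\to\R$ is the shaping term
\[
(\grad\Phi)(s,a,s'):=\gamma\Phi(s')-\Phi(s).
\]
Its line integrals telescope. For a trajectory of length $n\le\infty$,
\begin{equation}\label{eq:telescope}
\int_\tau\grad\Phi=\gamma^n\Phi(\tau_n)-\Phi(\tau_0).
\end{equation}
Here and below, any term with a factor $\gamma^\infty$ is zero.

We say that $F$ \emph{preserves optimality in $P$} if, for every $\mu$ and every reward function $R$, the rewards $R$ and $R+F$ have the same optimal policies under $P$. It is \emph{optimality-preserving} if this holds for all compatible $P$.

To measure the failure of this property, let the \emph{regret} $\reg(F)$ be the supremum of $J_R(\pi')-J_R(\pi)$ over all compatible $P$, all $\mu$, $R$ and $\pi'$, and all $\pi$ that are optimal for $R+F$. The quantifier over $R$ is easy to remove. The qualitative part of the next lemma is essentially in the appendix of \citet{jenner2022}.

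\begin{lemma}\label{lem:regret}
$F$ preserves optimality in $P$ if and only if $V^\pi_{P,F}$ does not depend on $\pi$. Moreover,
\[
\reg(F)=\sup_{P,\pi,\pi'}\norm{V^\pi_{P,F}-V^{\pi'}_{P,F}}.
\]
In particular, $F$ is optimality-preserving if and only if $\reg(F)=0$.
\end{lemma}

\section{Calculus with chance states}\label{sec:main}

\subsection{The controlled region}

A \emph{decision state} is a state with at least two available actions. A \emph{chance state} has one available action and at least two outgoing transitions. Every other state has exactly one outgoing transition. A graph with distinguishing actions has no chance states. When chance states are present, there can be safe shaping terms that are not gradients.

\begin{example}\label{ex:basic}
Take four states $s,x,y,c$ and the transitions
\[
(s,a,x),\quad(s,b,y),\quad(x,a,c),\quad(y,a,c),\quad(c,a,c),\quad(c,a,s).
\]
Let $F$ be $1$ on $(c,a,c)$ and $0$ elsewhere. Infinite trajectories from $c$ can have different integrals, so $F$ is not a gradient by \eqref{eq:telescope}. But both actions at $s$ lead to $c$ in two steps with no reward, so $F$ is optimality-preserving.
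\end{example}

This graph is strongly connected, so reachability from a decision state is not the relevant property of $c$. What matters is that the effect of the decision has worn off by the time $c$ is reached.

\begin{definition}
Let $N_t(s)$ be the set of end points of the trajectories of length $t$ from $s$. The \emph{merge time} $m(s)$ is the least $t\ge1$ with $|N_t(s)|=1$, or $\infty$ if there is none. The \emph{controlled region} is
\[
\region:=\bigcup_{s\text{ a decision state}}\ \ \bigcup_{0\le t<m(s)}N_t(s).
\]
\end{definition}

The controlled region contains all decision states and does not depend on $\gamma$. In Example~\ref{ex:basic}, we have $m(s)=2$ and $\region=\{s,x,y\}$.

\subsection{Optimality-preserving reward functions}

Our main result needs no assumption on the shape of the graph.

\begin{theorem}\label{thm:main}
For a reward function $F$ on any transition graph, the following are equivalent.
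\begin{enumerate}[(i)]
\item $F$ is optimality-preserving.
\item There is a bounded potential $\Phi$ such that $F=\grad\Phi$ on every transition that starts in $\region$.
\item For each decision state $s$, all trajectories of length $m(s)$ from $s$ have the same line integral of $F$.
\end{enumerate}
\end{theorem}

In particular, we can say exactly when potential shaping is the only option, and how much freedom there is otherwise.

\begin{corollary}\label{cor:iff}
Every optimality-preserving reward function is the gradient of a bounded potential if and only if every chance state lies in $\region$. On a finite graph, the optimality-preserving reward functions form a vector space of dimension
\[
|\states|+\sum_{u\notin\region}(\deg u-1),
\]
where $\deg u$ is the number of transitions leaving $u$.
\end{corollary}

The theorem of \citet{jenner2022} follows, since the condition is vacuous when there are no chance states. The condition also holds for graphs that consist almost entirely of chance states. For example, suppose that a single decision state $s$ has a self-loop and that every state is reachable from $s$. Then the sets $N_t(s)$ increase to $\states$, so $\region=\states$. Likewise, adding the transition $(s,b,c)$ to Example~\ref{ex:basic} puts $c$ into $\region$ and leaves only gradients.

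\subsection{The circulation}

The hard part of Theorem~\ref{thm:main} is to turn information about policies into information about individual trajectories. To do this, we compare pairs of trajectories that separate only where the agent has a choice.

\begin{definition}
Two infinite trajectories $\sigma,\tau$ with the same initial state are \emph{coupled} if they take the same transition at every time $t$ at which $\sigma_t=\tau_t$ and this state is not a decision state. The \emph{circulation} of $F$ is
\[
\cir(F):=\sup_{\sigma,\tau\text{ coupled}}\left|\int_\sigma F-\int_\tau F\right|.
\]
\end{definition}

This quantity involves no probabilities. It is the largest optimal value of a state $(s,s)$ in a deterministic MDP on $\states\times\states$, whose actions are the permitted pairs of transitions $(e,e')$ with reward $F(e)-F(e')$. On a finite graph, it can therefore be computed by a linear program of polynomial size.

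Coupled trajectories may visit a chance state at different times and leave it in different ways, which deterministic dynamics cannot imitate. Nevertheless, the circulation determines the regret up to a factor that depends only on $\gamma$.

\begin{theorem}\label{thm:regret}
For every reward function $F$ on every transition graph,
\[
\reg(F)\;\le\;\cir(F)\;\le\;\frac{130}{1-\gamma}\,\reg(F).
\]
If there are no chance states, then $\cir(F)\le2\reg(F)$.
\end{theorem}

We have not optimized the constant $130$. However, neither the order $1/(1-\gamma)$ nor the constant $2$ can be improved.

\begin{example}
Let $z_+,z_-,z_0$ be absorbing states, and let all rewards not mentioned be zero.

First take the transitions $(s,a,c)$, $(s,b,y)$, $(y,a,c)$ and $(c,a,z_\pm)$, with $F(c,a,z_\pm)=\pm1$. If $c$ has value $v\in[-1,1]$, the two actions at $s$ have values $\gamma v$ and $\gamma^2v$. Hence $\reg(F)=\gamma(1-\gamma)$. The trajectories $s,c,z_+,\dots$ and $s,y,c,z_-,\dots$ are coupled, so
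\[
\cir(F)\ge\gamma+\gamma^2=\frac{1+\gamma}{1-\gamma}\,\reg(F).
\]

Now take instead the transitions $(s,a,z_\pm)$ and $(s,b,z_0)$, with $F(s,a,z_\pm)=\pm1$. This graph has no chance states, $\reg(F)=1$, and $\cir(F)=2$.
\end{example}

In turn, a reward function with small circulation is close to a gradient on the controlled region.

\begin{proposition}\label{prop:close}
For every reward function $F$ there is a bounded potential $\Phi$ with the following property. If $s$ is a decision state, $0\le t<m(s)$, and the transition $e$ starts in $N_t(s)$, then
\[
|F(e)-(\grad\Phi)(e)|\le2\gamma^{-t}\cir(F).
\]
\end{proposition}

Together with Theorem~\ref{thm:regret}, this is a stable version of the implication (i)$\Rightarrow$(ii) in Theorem~\ref{thm:main}.

\section{Small sets of dynamics}\label{sec:tests}

So far, we have required invariance under all compatible dynamics. We now weaken this hypothesis as well.

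\begin{definition}
A set of compatible dynamics is a \emph{test set} if every reward function that preserves optimality in each of its members is optimality-preserving.
\end{definition}

\subsection{Nearly known dynamics}

Knowing the transition probabilities to high accuracy does not make any new shaping terms available.

\begin{proposition}\label{prop:local}
On any transition graph, fix compatible dynamics $P_0$ and $0<\eta<1$. The dynamics $(1-\rho)P_0+\rho P$, with $P$ compatible and $0\le\rho\le\eta$, form a test set.
\end{proposition}

If $P_0$ gives every allowed transition positive probability, then so does each member of this set. On countable graphs, Theorem~\ref{thm:main} therefore remains true if the graph specifies the exact support of the dynamics.

\subsection{Finitely many dynamics}

Without chance states, a number of environments that depends only on the local branching is enough, even if the graph is infinite.

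\begin{theorem}\label{thm:tests}
Let $p\ge2$ and $d\ge1$ be integers, and put
\[
k:=d+\left\lceil\frac{d-1}{p-1}\right\rceil.
\]
\begin{enumerate}[(i)]
\item Suppose that there are no chance states, that each decision state has at least $p$ available actions, and that each state-action pair has at most $d$ successors. Then there are deterministic compatible dynamics $P_1,\dots,P_k$ such that any $F$ preserving optimality in all of them is the gradient of a bounded potential.
\item Suppose that the graph is finite, that each state has exactly $p$ available actions, and that each of these has exactly $d$ successors. Then every test set, deterministic or not, has at least $k$ members.
\end{enumerate}
\end{theorem}

The complete graph has $p=|\actions|$ and $d=|\states|$, which gives the number stated in the introduction. As another example, take a gridworld on a torus with four actions, each of which may lead to the current cell or to any of its four neighbors. The smallest test set has seven members, however large the grid is.

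\section{Conclusion}

We have classified the additive shaping terms that are safe on a given transition graph. They are the gradients, modified arbitrarily outside the controlled region. This answers the question of \citet{jenner2022} about when potential shaping is the only option. We have also bounded the regret of every other shaping term from both sides, with the optimal dependence on the horizon.

We do not know the best constant in Theorem~\ref{thm:regret}, or the size of a smallest test set on a general graph. It would also be interesting to treat knowledge that links the dynamics at different states, such as a shared slip probability, which a transition graph cannot express.

\appendix

\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{thm:regret} first and then derive the classification from it. Throughout, $F$ is a reward function and $H:=1/(1-\gamma)$.

\subsection{Regret and selectors}

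\begin{proof}[Proof of Lemma~\ref{lem:regret}]
If $V^\pi_{P,F}$ does not depend on $\pi$, then adding $F$ shifts all expected returns by the same constant. Conversely, if $F$ preserves optimality in $P$, take $R=0$ and let $\mu$ be concentrated at any state $s$. All policies are then optimal for $F$, so they have the same value at $s$.

If $\pi$ is optimal for $R+F$, then $J_R(\pi')-J_R(\pi)\le J_F(\pi)-J_F(\pi')$. For $R=-F$, every $\pi$ is optimal for $R+F$ and equality holds. Taking suprema gives the formula for $\reg(F)$.
\end{proof}

A \emph{selector} $K$ chooses one outgoing transition $K(s)$ at every state $s$. Let $V_K(s)$ be the integral of $F$ along the infinite trajectory that starts at $s$ and follows $K$. For a transition $e=(s,a,s')$, put
\[
Q_K(e):=F(e)+\gamma V_K(s').
\]
The following fact is standard.

\begin{lemma}\label{lem:extreme}
Every infinite trajectory $\tau$ from $s$ satisfies $\inf_KV_K(s)\le\int_\tau F\le\sup_KV_K(s)$.
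\end{lemma}

\begin{proof}
Let $V^+(u)$ be the supremum of the integrals over all infinite trajectories from $u$. This function is bounded, and $V^+(u)=\sup_{e=(u,a,u')}\big(F(e)+\gamma V^+(u')\big)$. Given $\eta>0$, let $K(u)$ attain this supremum to within $\eta$ at each $u$. Iterating gives $V_K\ge V^+-\eta H$, which proves the upper bound. For the lower bound, replace $F$ by $-F$.
\end{proof}

Call two selectors $K,L$ \emph{jointly realizable} if, at every state, they choose either the same transition or transitions with different actions. There are then deterministic compatible dynamics under which both $V_K$ and $V_L$ are value functions of policies. By Lemma~\ref{lem:regret},
\begin{equation}\label{eq:realizable}
\norm{V_K-V_L}\le\reg(F)\qquad\text{for jointly realizable }K,L.
\end{equation}

\begin{lemma}\label{lem:advantage}
If $e_1,e_2$ leave the same decision state $s$, then $|Q_K(e_1)-Q_K(e_2)|\le2\reg(F)$ for every selector $K$.
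\end{lemma}

\begin{proof}
For $e$ leaving $s$, let $v(e)$ be the value at $s$ of the selector that chooses $e$ at $s$ and equals $K$ elsewhere. By \eqref{eq:realizable}, $|v(e)-v(e')|\le\reg(F)$ if $e$ and $e'$ have different actions. Two transitions with the same action can both be compared with a transition that has another action. Hence all the numbers $v(e)$ lie in one interval of length $2\reg(F)$.

Take $e$ and then follow $K$. Let $c\le\infty$ be the time of the first return to $s$, and let $g$ be the integral up to that time. Then $v(e)=g+\gamma^cv(e)$ and $Q_K(e)=g+\gamma^cv(K(s))$. So $Q_K(e)=(1-\gamma^c)v(e)+\gamma^cv(K(s))$ lies in the same interval.
\end{proof}

\subsection{The switching lemma}

The next lemma is the main step. It lets us overwrite a selector on many states at a cost that does not depend on their number.

\begin{lemma}\label{lem:switch}
Let $e_1,e_2$ be transitions, and suppose that
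\begin{equation}\label{eq:hyp}
|Q_M(e_1)-Q_M(e_2)|\le\varepsilon\qquad\text{for every selector }M.
\end{equation}
Let $K,L$ be selectors and let $\theta>0$. Let $\xi_i$ be the trajectory that takes $e_i$ and then follows $L$, and let $t_i(u)\in\{1,2,\dots,\infty\}$ be the first positive time at which $\xi_i$ is at $u$. Suppose that
\begin{equation}\label{eq:admissible}
t_1(u)\ne t_2(u)\quad\text{and}\quad\gamma^{\min(t_1(u),t_2(u))}\ge\theta\qquad\text{whenever }L(u)\ne K(u).
\end{equation}
Then $\norm{V_K-V_L}\le30H\varepsilon/\theta$.
\end{lemma}

\begin{proof}
We keep $K$ fixed and move $L$ towards it in steps whose costs are bounded by a geometric series. Call a selector $L$ \emph{$\theta$-admissible} if it satisfies \eqref{eq:admissible}. For such an $L$, let $U:=\{u:L(u)\ne K(u)\}$, which is a finite set. For $u\in U$, define the \emph{weight} and the \emph{lag}
\[
w(u):=\gamma^{\min(t_1(u),t_2(u))}\ge\theta,\qquad
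\lambda(u):=1-\gamma^{|t_1(u)-t_2(u)|}\ge1-\gamma.
\]
Their product is $|\gamma^{t_1(u)}-\gamma^{t_2(u)}|$. We also use the following objects.
\begin{itemize}
\item $Z_u$ is the set of states $v$ with $t_i(v)<t_i(u)$ for at least one $i$. Note that $u\notin Z_u$, and that a trajectory following $L$ from a state of $Z_u$ stays in $Z_u$ until it reaches $u$, if it ever does.
\item $L^u$ is the selector that equals $L$ on $Z_u$ and $K$ elsewhere.
\item $c(u)\le\infty$ is the first return time to $u$ when following $L^u$ from $u$.
\end{itemize}
Call $u\in U$ \emph{good} if $1-\gamma^{c(u)}\le3\lambda(u)$, and \emph{bad} otherwise. All of these notions depend on $L$.

\medskip\noindent\emph{Step 1. If $u\in U$ and the selectors $M,M'$ both equal $L$ on $Z_u$, then}
\begin{equation}\label{eq:pinned}
|V_M(u)-V_{M'}(u)|\le\frac{2\varepsilon}{w(u)\lambda(u)}.
\end{equation}
Under either selector, the trajectory that begins with $e_i$ agrees with $\xi_i$ up to time $t_i(u)$. Therefore
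\[
Q_M(e_i)-Q_{M'}(e_i)=\gamma^{t_i(u)}\big(V_M(u)-V_{M'}(u)\big).
\]
Subtract the identity for $i=2$ from the one for $i=1$, and apply \eqref{eq:hyp} to $M$ and to $M'$.

\medskip\noindent\emph{Step 2. For every $u\in U$,}
\begin{equation}\label{eq:stepcost}
\norm{V_L-V_{L^u}}\le\frac{2\varepsilon}{\theta\lambda(u)}.
\end{equation}
The two selectors differ only on $U\setminus Z_u$. From any state, their trajectories coincide until they reach this set. So it suffices to bound the difference at a state $v\in U\setminus Z_u$.

Such a state has $t_i(v)\ge t_i(u)$ for both $i$, and some $t_i(v)$ is finite. Hence $L$ leads from $u$ to $v$, for the first time after $r\ge0$ steps, and $t_i(v)=t_i(u)+r$ for both $i$. In particular, $w(v)=\gamma^rw(u)$.

Consider the subgraph in which each state of $Z_u$ keeps only the transition chosen by $L$, while the other states keep all their transitions. By \eqref{eq:pinned} and Lemma~\ref{lem:extreme} applied to this subgraph, the integrals along any two of its infinite trajectories from $u$ differ by at most $2\varepsilon/(w(u)\lambda(u))$. One such trajectory follows $L$ forever. Another follows $L$ for $r$ steps and $L^u$ afterwards. Their integrals differ by $\gamma^r|V_L(v)-V_{L^u}(v)|$. Thus $|V_L(v)-V_{L^u}(v)|\le2\varepsilon/(w(v)\lambda(u))$, and \eqref{eq:stepcost} follows from $w(v)\ge\theta$.

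\medskip\noindent\emph{Step 3. If no state of $U$ is bad, then}
\begin{equation}\label{eq:finalcost}
\norm{V_K-V_L}\le6H\varepsilon/\theta.
\end{equation}
Put $\Delta:=V_K-V_L$. For $u\notin U$, we have $|\Delta(u)|\le\gamma\norm\Delta$.

Let $u\in U$, and write $c:=c(u)$ and $E:=V_{L^u}(u)-V_L(u)$. Follow $K$ from $u$ until the first time $\ell\ge1$ at which the current state $u'$ lies in $Z_u\cup\{u\}$. The selector $L^u$ follows the same segment. If $\ell$ is finite, this gives
\[
V_K(u)-V_{L^u}(u)=\gamma^\ell\big(V_K(u')-V_{L^u}(u')\big).
\]
From $u'$, the selectors $L$ and $L^u$ follow the same path until they reach $u$, which takes $c-\ell$ steps (possibly zero or infinitely many). Hence $V_{L^u}(u')-V_L(u')=\gamma^{c-\ell}E$. Combining the two identities yields
\[
\Delta(u)=\gamma^\ell\Delta(u')+(1-\gamma^c)E.
\]
This also holds if $\ell=\infty$, since then $c=\infty$ and $\Delta(u)=E$. Because $u$ is good, \eqref{eq:pinned} gives $(1-\gamma^c)|E|\le6\varepsilon/\theta$. Altogether $\norm\Delta\le\gamma\norm\Delta+6\varepsilon/\theta$. As $\Delta$ is bounded, this proves \eqref{eq:finalcost}.

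\medskip\noindent\emph{Step 4. Let $u$ be a bad state of largest weight, and put $\lambda:=\lambda(u)$. Then $L^u$ is $(1-\lambda)\theta$-admissible, and every state that is bad for $L^u$ has lag greater than $2\lambda$ with respect to $L^u$.}

Since $u$ is bad, $\lambda<1/3$. So $\delta:=|t_1(u)-t_2(u)|$ is finite, and so are both $t_i(u)$. We mark quantities that belong to $L^u$ with primes. Then $U'=U\cap Z_u$, and $\xi_i'$ agrees with $\xi_i$ up to time $t_i(u)$.

Let $v\in U'$. By symmetry, assume $t_1(v)<t_1(u)$. Then $t_1'(v)=t_1(v)$, so
\[
w'(v)\ge\gamma^{t_1(u)}\ge\gamma^\delta w(u)\ge(1-\lambda)\theta.
\]
It remains to show that $t_1'(v)\ne t_2'(v)$, and that either $v$ is good for $L^u$ or $\lambda'(v)>2\lambda$. There are three cases.
\begin{enumerate}[(a)]
\item $t_2'(v)<t_2(u)$. Then both arrival times at $v$ are unchanged, $Z_v'=Z_v\subseteq Z_u$, and $(L^u)^v=L^v$. So $v$ keeps its lag and its return time. Since $w(v)>w(u)$, the state $v$ was good for $L$. It is therefore good for $L^u$.
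\item $t_2'(v)=\infty$. Then $\lambda'(v)=1>2\lambda$.
\item $t_2(u)<t_2'(v)<\infty$. Following $L^u$, one first reaches $v$ from $u$ after $t_2'(v)-t_2(u)$ steps, and one first reaches $u$ from $v$ after $t_1(u)-t_1(v)$ steps. So $u$ and $v$ lie on a common cycle of $L^u$, whose length $c:=c(u)$ is the sum of these two numbers. Consequently,
\[
t_2'(v)-t_1'(v)=c+t_2(u)-t_1(u)\ge c-\delta.
\]
As $u$ is bad, $1-\gamma^c>3(1-\gamma^\delta)$. Hence $c>\delta$, and
\[
\lambda'(v)\ge1-\gamma^{c-\delta}\ge\gamma^\delta-\gamma^c=(1-\gamma^c)-\lambda>2\lambda.
\]
\end{enumerate}

\medskip\noindent\emph{Step 5. Iteration.}
Start with $L_0:=L$. As long as $L_j$ has a bad state, choose a bad state $u_j$ of largest weight, let $\lambda_j$ be its lag, and put $L_{j+1}:=L_j^{u_j}$. By Step 4,
\[
\lambda_0\ge1-\gamma,\qquad\lambda_{j+1}>2\lambda_j,\qquad\lambda_j<1/3.
\]
The process therefore stops at some $L_n$ without bad states. These inequalities also give $\sum_j\lambda_j<2/3$ and $\sum_j1/\lambda_j\le2H$. Since $\prod_j(1-\lambda_j)\ge1-\sum_j\lambda_j>1/3$, every $L_j$ is $\theta/3$-admissible. Apply \eqref{eq:stepcost} to each step and \eqref{eq:finalcost} to $L_n$:
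\[
\norm{V_K-V_L}\le\frac3\theta\Big(\sum_{j<n}\frac{2\varepsilon}{\lambda_j}+6H\varepsilon\Big)\le\frac{30H\varepsilon}{\theta}.\qedhere
\]
\end{proof}

\subsection{Circulation and regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\emph{The first inequality.} Fix $P$, $\pi$, $\pi'$ and an initial state $s$, and run the two policies simultaneously. When both runs are at the same state and it is not a decision state, their next transitions have the same distribution, and we use one sample for both. Otherwise we sample independently. Each run has the correct law, and the two trajectories are coupled. Taking expectations gives $|V^\pi_{P,F}(s)-V^{\pi'}_{P,F}(s)|\le\cir(F)$. Now apply Lemma~\ref{lem:regret}.

\medskip\noindent\emph{The second inequality.} Put $\varepsilon:=2\reg(F)$. By Lemma~\ref{lem:advantage}, \eqref{eq:hyp} holds for any two transitions that leave the same decision state.

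Let $\sigma,\tau$ be coupled. An \emph{excursion} starts at a time $t$ at which $\sigma_t=\tau_t$ but the trajectories take different transitions $e_1$ and $e_2$. The state at that time is a decision state. The excursion ends at the first time $t'>t$ with $\sigma_{t'}=\tau_{t'}$, where $t'=\infty$ is allowed. Outside excursions, the two trajectories take the same transitions. Call an excursion \emph{simple} if the states $\sigma_j,\tau_j$ for $t<j<t'$ are all distinct.

For a simple excursion, there is a selector $M$ that follows both trajectories at these states. The contribution of the excursion to $\int_\sigma F-\int_\tau F$ is then $\gamma^t(Q_M(e_1)-Q_M(e_2))$, because any continuations after the meeting point cancel. Its absolute value is at most $\gamma^t\varepsilon$.

We claim that if a non-simple excursion starts at time $t$, then \emph{all} transitions from time $t$ onwards together contribute at most $65H\varepsilon\gamma^t$ in absolute value. Given the claim, let $t\le\infty$ be the start of the first non-simple excursion. The earlier excursions start at distinct times, so
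\[
\left|\int_\sigma F-\int_\tau F\right|\le\varepsilon\sum_{j<t}\gamma^j+65H\varepsilon\gamma^t
=H\varepsilon(1-\gamma^t)+65H\varepsilon\gamma^t\le130H\reg(F).
\]

To prove the claim, shift time so that $t=0$. Let $n$ be the least index such that the list $\sigma_1,\tau_1,\dots,\sigma_n,\tau_n$ contains a repetition. Then $n<t'$, so $\sigma_n\ne\tau_n$. After exchanging the trajectories if necessary,
\[
\sigma_n\in X:=\{\sigma_j,\tau_j:1\le j<n\}.
\]
For any selector $K$, let $\widetilde K$ equal $K$ outside $X$. At $\sigma_j$ and $\tau_j$, for $1\le j<n$, let it choose the transition that $\sigma$ or $\tau$ respectively takes at time $j$. This is well defined by the minimality of $n$.

The trajectories that take $e_1$ or $e_2$ and then follow $\widetilde K$ agree with $\sigma$ and $\tau$ up to time $n$. Each state of $X$ is visited at a positive time less than $n$ by exactly one of them. So Lemma~\ref{lem:switch} applies with $L=\widetilde K$ and $\theta=\gamma^n$, and gives
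\begin{equation}\label{eq:overwrite}
\gamma^n\norm{V_K-V_{\widetilde K}}\le30H\varepsilon.
\end{equation}

Fix one selector $M$ of the form $\widetilde{K}_0$. For arbitrary $K$, put $W:=V_{\widetilde K}-V_M$. Then $Q_{\widetilde K}(e_1)-Q_M(e_1)=\gamma^nW(\sigma_n)$ and $Q_{\widetilde K}(e_2)-Q_M(e_2)=\gamma^nW(\tau_n)$. By \eqref{eq:hyp},
\[
\gamma^n|W(\sigma_n)-W(\tau_n)|\le2\varepsilon.
\]
Now we use the repetition. If $\sigma_n=\sigma_j$ with $1\le j<n$, then $W(\sigma_n)=\gamma^{n-j}W(\sigma_n)$, so $W(\sigma_n)=0$. If $\sigma_n=\tau_j$ with $1\le j<n$, then $W(\sigma_n)=\gamma^{n-j}W(\tau_n)$. In both cases $|W(\sigma_n)|\le\gamma|W(\tau_n)|$. It follows that $\gamma^n|W(x)|\le2H\varepsilon$ for $x\in\{\sigma_n,\tau_n\}$. Together with \eqref{eq:overwrite}, this shows
\[
\gamma^n|V_K(x)-V_M(x)|\le32H\varepsilon\qquad\text{for all selectors }K\text{ and }x\in\{\sigma_n,\tau_n\}.
\]
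By Lemma~\ref{lem:extreme}, we may replace $V_K(x)$ by the integral along any infinite trajectory from $x$. Using the tails of $\sigma$ and $\tau$, we obtain
\[
\left|\int_\sigma F-Q_M(e_1)\right|\le32H\varepsilon,\qquad
\left|\int_\tau F-Q_M(e_2)\right|\le32H\varepsilon.
\]
By \eqref{eq:hyp}, the two integrals differ by at most $64H\varepsilon+\varepsilon\le65H\varepsilon$. This proves the claim.

\medskip\noindent\emph{Graphs without chance states.} Let $K,L$ be any selectors. A state where they choose different transitions with the same action must be a decision state. At each such state, let $M$ choose a transition with another action, and let $M=K$ elsewhere. Then $M$ is jointly realizable with $K$ and also with $L$. By \eqref{eq:realizable}, $\norm{V_K-V_L}\le2\reg(F)$. Lemma~\ref{lem:extreme} now gives $\cir(F)\le2\reg(F)$.
\end{proof}

\subsection{Optimality-preserving reward functions}

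We need a special case of Menger's theorem. We prove it directly, since the graph may be infinite. Call two trajectories $\alpha,\beta$ of length $t$ from $s$ \emph{separated} if $\alpha_j\ne\beta_j$ for $1\le j\le t$.

\begin{lemma}\label{lem:paths}
If $0\le t<m(s)$ and $u\in N_t(s)$, then there are separated trajectories $\alpha,\beta$ of length $t$ from $s$ with $\alpha_t=u$.
\end{lemma}

\begin{proof}
This is clear for $t\le1$. Let $t\ge2$. Since $|N_t(s)|\ge2$, we can choose $v\in N_t(s)$ with $v\ne u$. Choose also a state of $N_{t-1}(s)$ with a transition to $u$. By induction, there are separated trajectories $\alpha,\beta$ of length $t-1$ such that $\alpha$ ends at this state. If the end point of $\beta$ has a transition to a state other than $u$, we extend both trajectories and are done.

Otherwise, both end points have a transition to $u$. Take a trajectory $\zeta$ of length $t$ from $s$ to $v$, and let $j\ge0$ be the last time $j\le t-1$ with $\zeta_j\in\{\alpha_j,\beta_j\}$. The roles of $\alpha$ and $\beta$ are now symmetric, so assume $\zeta_j=\beta_j$. Extend $\alpha$ to $u$, and replace $\beta$ by the trajectory that follows $\beta$ until time $j$ and $\zeta$ afterwards. The resulting trajectories are separated.
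\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Fix any selector $K$, and put $\Phi:=-V_K$ and $F':=F-\grad\Phi$. For a transition $e$ leaving a state $u$, we have $F'(e)=Q_K(e)-V_K(u)$. So $F'$ vanishes on all transitions chosen by $K$. Also, $\cir(F')=\cir(F)$ by \eqref{eq:telescope}.

Let $s$ be a decision state, $t<m(s)$ and $u\in N_t(s)$. Take $\alpha,\beta$ from Lemma~\ref{lem:paths}. Let $\tau$ follow $\beta$ and then $K$. For $e$ leaving $u$, let $\sigma^e$ follow $\alpha$, take $e$, and then follow $K$. The trajectories $\sigma^e$ and $\tau$ are coupled: they start at a decision state, are at different states at times $1,\dots,t$, and both follow $K$ at all later times. Comparing both $\sigma^e$ and $\sigma^{K(u)}$ with $\tau$ gives
\[
\gamma^t|F'(e)|=\left|\int_{\sigma^e}F'-\int_{\sigma^{K(u)}}F'\right|\le2\cir(F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
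(i)$\Rightarrow$(ii). By Lemma~\ref{lem:regret} and Theorem~\ref{thm:regret}, $\cir(F)=0$. Now apply Proposition~\ref{prop:close}.

(ii)$\Rightarrow$(iii). Let $s$ be a decision state. Every transition of a trajectory of length $m(s)$ from $s$ starts in $\region$. If $m(s)$ is finite, all these trajectories also have the same end point. By \eqref{eq:telescope}, their integrals are equal.

(iii)$\Rightarrow$(i). Fix $P$ and $\pi$, and write $V:=V^\pi_{P,F}$. Let $s$ be a decision state and let $I$ be the common integral in (iii). If $m(s)<\infty$, write $N_{m(s)}(s)=\{z\}$. Taking any available action at $s$ and then following $\pi$ has expected return $I+\gamma^{m(s)}V(z)$, which does not depend on the action. All other states have only one available action. Hence
\begin{equation}\label{eq:bellman}
V(s)=\sum_{s'}P(s'|s,a)\big(F(s,a,s')+\gamma V(s')\big)\qquad\text{for all $s$ and all available $a$}.
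\end{equation}
So $V$ solves the Bellman equation of every policy. Each of these equations has a unique bounded solution, so all policies have the value function $V$. Lemma~\ref{lem:regret} gives (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Fix a selector $K$. Let $\transitions_0$ be the set of transitions that start outside $\region$ and are not chosen by $K$. All decision states lie in $\region$, so $\transitions_0$ is empty exactly when all chance states lie in $\region$.

An optimality-preserving $F$ has $\cir(F)=0$. The proof of Proposition~\ref{prop:close} then writes it as $\grad\Phi+F'$, with $\Phi$ bounded and $F'$ a reward function supported on $\transitions_0$. Conversely, every such sum is optimality-preserving by Theorem~\ref{thm:main}.

This representation is unique. Indeed, if $\grad\Phi+F'=0$, then $\grad\Phi$ vanishes on the transitions chosen by $K$. This implies $\norm\Phi\le\gamma\norm\Phi$, so $\Phi=0$ and $F'=0$. Both claims follow, since $|\transitions_0|=\sum_{u\notin\region}(\deg u-1)$ on a finite graph.
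\end{proof}

\subsection{Small sets of dynamics}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Suppose that $F$ preserves optimality in all the stated dynamics. Fix a compatible $P$, and put $P_\rho:=(1-\rho)P_0+\rho P$ for $\rho\in[0,1]$. On the Banach space of bounded functions on $\states$, every policy $\pi$ satisfies
\[
V^\pi_{P_\rho,F}=(\mathrm{id}-\gamma P^\pi_\rho)^{-1}r^\pi_\rho.
\]
Here the transition operator $P^\pi_\rho$ and the expected reward $r^\pi_\rho$ are affine in $\rho$. The inverse exists for all $\rho\in[0,1]$, because $P^\pi_\rho$ has norm one. Operator inversion is analytic by the Neumann series.

Hence, for any $\pi$, $\pi'$ and $s$, the function $\rho\mapsto V^\pi_{P_\rho,F}(s)-V^{\pi'}_{P_\rho,F}(s)$ is real analytic on $[0,1]$. It vanishes on $[0,\eta]$ by Lemma~\ref{lem:regret}, so it vanishes at $\rho=1$. By the same lemma, $F$ preserves optimality in $P$.
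\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
By Lemma~\ref{lem:regret} and the uniqueness of solutions to Bellman equations, $F$ preserves optimality in $P$ if and only if some bounded $V$ satisfies \eqref{eq:bellman}. In that case $V$ is the value function of every policy.

(i) Put $q:=\lceil(d-1)/(p-1)\rceil$, so that $k-1=d-1+q\le pq$. We pass from $P_1$ to $P_k$ in $k-1$ steps. At each decision state, declare one available action to be \emph{resting} during each step, in such a way that no action rests more than $q$ times. This is possible because $k-1\le pq$.

A resting action keeps its successor during that step. Every action has at least $k-1-q=d-1$ other steps, and we use these to make it run through all of its successors. States that are not decision states have only one transition, which we always use. The resulting deterministic dynamics have two properties. Every allowed transition occurs in some $P_i$. And for each $i<k$, every state has an action whose successor is the same in $P_i$ and $P_{i+1}$.

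Suppose that $F$ preserves optimality in each $P_i$, and let $V_i$ be the value function shared by all policies under $P_i$. By the second property, some policy has the same trajectories under $P_i$ and $P_{i+1}$. So $V_1=\dots=V_k=:V$. By the first property and \eqref{eq:bellman}, $V(s)=F(s,a,s')+\gamma V(s')$ for every allowed transition. That is, $F=\grad(-V)$.

(ii) Let $n:=|\states|$. Reward functions form a space of dimension $pdn$. There are no chance states, so by Corollary~\ref{cor:iff} the optimality-preserving ones form a subspace of codimension $(pd-1)n$.

Fix any compatible $P$. Condition \eqref{eq:bellman} says that the vector of expected rewards, which lies in $\R^{pn}$ and is linear in $F$, belongs to the image of the map
\[
V\mapsto\Big(V(s)-\gamma\sum_{s'}P(s'|s,a)V(s')\Big)_{s,a}.
\]
This map is injective because $\gamma<1$, so its image has dimension $n$. Preserving optimality in $P$ thus imposes at most $(p-1)n$ independent linear conditions on $F$. A test set with $k'$ members must therefore satisfy $k'(p-1)n\ge(pd-1)n$, that is,
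\[
k'\ge\frac{pd-1}{p-1}=d+\frac{d-1}{p-1}.
\]
Since $k'$ is an integer, $k'\ge k$.
\end{proof}

\end{document}
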